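\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Ideal}{\mathcal{I}}
\newcommand{\Err}{\mathrm{Err}}

\title{Scheduled Fed-ensemble: Cancelling Client Drift through Model Ensembling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fed-ensemble routes $K$ models among groups of clients and averages their predictions. Its known benefit is lower variance. We ask whether the ensemble can also cancel client drift, the bias caused by local training, and how many models this takes. We answer for least squares in the kernel regime. Clients run $\tau\ge3$ plain gradient steps of size $\eta$, and the server only routes models and takes convex combinations, following a data-independent schedule. For $K$ up to a multiple of $\log(1/\eta)$, the least worst-case error is $\eta^2e^{-\Theta(K)}$, up to one logarithmic factor. Thus drift falls exponentially with the number of models, yet no ensemble of fixed size has order above two. Slightly larger ensembles reach every order: $O(\log^{2p}(1/\eta))$ models give error $O(\eta^p)$ in any dimension. As a result, training polylogarithmically many models takes polynomially fewer communication rounds than training any fixed number.
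\end{abstract}

\section{Introduction}

In federated learning (FL), clients save communication by taking several gradient steps between exchanges with the server \cite{fedavg}. When their losses disagree, these steps move the limit of training away from the global minimizer. For fedavg with stepsize $\eta$, this \emph{client drift} has order $\eta$ \cite{charles,mangold}.

Shi, Lai, Al Kontar and Chowdhury \cite{fedensemble} proposed Fed-ensemble, which keeps $K$ weight vectors, called modes, and passes them among strata of clients by random permutations. They explain its success by a variance that shrinks like $1/K$. In their regression experiment the bias hardly changes with $K$. Their theory assumes that a stationary point of the global loss is stationary for every client, which rules out drift. This assumption generally fails when the model cannot interpolate the data. It also generally fails under the weight decay that arises in their Bayesian interpretation.

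An ensemble has a freedom that a single model lacks: different modes can visit the clients in different orders. In this paper we ask whether these orders can be chosen so that \emph{the drifts of the modes cancel in the average}, and how many modes are needed. Our contributions are as follows.
\begin{itemize}
\item \textbf{Model:} We replace the random permutations by an arbitrary data-independent schedule with nonnegative averaging weights. Clients are unchanged. They keep no state and use one constant stepsize.
\item \textbf{Drift and ensemble size:} With $\tau\ge3$ local steps, the optimal error is $\eta^2e^{-\Theta(K)}$ up to a logarithm, for $K\le\frac1{22}\log(1/\eta)$ (Theorem \ref{thm:size}). Any order $p$ is attained by $O(\log^{2p}(1/\eta))$ modes that are merely passed from client to client. Schedules of that kind need $\Omega(\log^{p-1}(1/\eta))$ modes (Theorem \ref{thm:order}).
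\item \textbf{Communication:} Accuracy $\epsilon$ takes $\Omega(\epsilon^{-1/2})$ rounds with any fixed number of modes. With polylogarithmically many it takes $\epsilon^{-1/p}\,\mathrm{polylog}(1/\epsilon)$ rounds, for any $p$ (Corollary \ref{cor:rounds}).
\end{itemize}

\section{Related Work}

\paragraph{Single-mode FL}
The fixed point of fedavg is studied in \cite{fedsplit,charles}. Mangold et al.\ \cite{mangold} compute its first-order bias and reduce it to $O(\eta^2)$ by Richardson--Romberg extrapolation. For reshuffled single steps, Emmanouilidis et al.\ \cite{shuffle} obtain an $O(\eta^3)$ bias of the expected iterate by extrapolation. These are the closest results to ours, since they also combine several runs. Both use two stepsizes and a negative weight. We reach every order with neither, and we bound the error of the actual output. Control variates remove drift entirely \cite{scaffold,proxskip}, but they change the client update and lie outside our model.

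\paragraph{Ensembles and client orders}
Federated ensembles have been analyzed through their variance \cite{fedensemble} and through the communication cost of joint training \cite{parfenov}. Sequential training of one model is analyzed in \cite{sequential}, and forward--backward orders, which we use, in \cite{flipflop,shaw}. We know of no earlier bound relating the best possible drift to the size of an ensemble.

\paragraph{Splitting and cubature}
Nonnegative combinations of products of exact forward flows have order at most two \cite{sheng,suzuki}. Lemma \ref{lm:positive} shows that this barrier disappears when each flow is replaced by any fixed number of Euler steps. Matching moments in a truncated free algebra comes from cubature on Wiener space \cite{lyons}, and thinning a law by Carath\'eodory's theorem is the recombination idea of \cite{litterer}. Separation combined with hypercontractivity was used for moment matching in \cite{austrin}. The rank argument in Theorem \ref{thm:order}(b) follows the classical lower bound for limited independence \cite{abi}.

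\section{Scheduled Fed-ensemble}

\subsection{Parameter updates through routing}

\paragraph{Objective}
There are $Q\ge2$ strata, each consisting of one client. In the kernel regime the prediction $f_w$ is affine in $w\in\mathbb R^d$. The square loss of stratum $q$, with or without weight decay, is then, up to a constant,
\[
\ell_q(w)=\tfrac12w^\top A_qw-b_q^\top w .
\]
We discard the directions that no client updates. Let $\bar A=\frac1Q\sum_qA_q$, let $w^\star$ minimize $\sum_q\ell_q$, and put $g_q=\nabla\ell_q(w^\star)$. Fix $\mu\in(0,1/8]$. A \emph{problem} consists of such losses, in any dimension, and of initial modes $w_k(0)$, normalized so that
\begin{equation}\label{eq:class}
0\preceq A_q\preceq I,\qquad \bar A\succeq\mu I,\qquad \|g_q\|\le1,\qquad \|w_k(0)-w^\star\|\le1 .
\end{equation}

\paragraph{Model training}
Local training on stratum $q$ is the map $\Phi_q$ given by $\tau$ gradient steps on $\ell_q$ with stepsize $\eta\in(0,1]$. To update a mode, the server sends it to some strata and averages what they return:
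\begin{equation}\label{eq:update}
w_k\leftarrow\sum_{q=1}^QP(q)\,\Phi_q(w_k),\qquad P\text{ a probability vector}.
\end{equation}
A \emph{schedule} gives each mode $k\in\{1,\dots,K\}$ a list of $n_k$ such vectors and a weight $\pi_k\ge0$, with $\sum_k\pi_k=1$. It may depend on $Q,\tau,\mu,\eta$, but not on the problem. In a round, each stratum trains at most one mode and each mode is updated at most once. A schedule is \emph{collision-free} if every update uses a single stratum, so that nothing is averaged during training.

\paragraph{Model prediction}
The ensemble predicts $\sum_k\pi_kf_{w_k}=f_{\bar w}$, where $\bar w=\sum_k\pi_kw_k$. We define
\[
\Err=\sup_{\text{problems}}\|\bar w-w^\star\|,\qquad
\mathcal E_K(\eta)=\inf_{\text{schedules with $K$ modes}}\Err .
\]
The number of rounds is unrestricted, so $\mathcal E_K(\eta)$ is the error that longer training cannot remove.

\begin{remark}
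Fedavg and sequential FL are schedules with $K=1$. Each realization of the permutations in \cite{fedensemble} is a schedule with $\pi_k=1/K$. Servers that extrapolate, damp their updates, mix different modes or adapt to the data are not covered.
\end{remark}

\subsection{Probabilistic interpretation}\label{sec:lineage}

Number the updates of mode $k$ backwards in time as $P_{k,0},\dots,P_{k,n_k-1}$. Draw $k$ from $\pi$, and then draw $q_t$ from $P_{k,t}$ independently. Since each $\Phi_q$ is affine,
\begin{equation}\label{eq:lineage}
\bar w=\E\big[\Phi_{q_0}\circ\Phi_{q_1}\circ\dots\circ\Phi_{q_{n_k-1}}(w_k(0))\big].
\end{equation}
We call $(q_t)$ the \emph{lineage}. There would be no drift if each gradient step used an independent uniform stratum. Local training repeats each stratum $\tau$ times, and negative correlations between updates must compensate for this. Within one mode the entries of the lineage are independent, so their covariance comes only from the choice of $k$. This is how $K$ limits accuracy.

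\section{Drift and limiting behavior of ensembles}

Below, $c$ and $C$ denote positive constants that depend only on $Q,\tau,\mu$, and on $p$ where it appears. The same holds for implied constants and for the threshold in ``small $\eta$''. Nothing depends on the dimension. All proofs are in the Appendix.

\subsection{Drift reduction with few modes}

\begin{theorem}\label{thm:size}
Let $\tau\ge3$. For small $\eta$ and $1\le K\le\frac1{22}\log(1/\eta)$,
\[
\frac{c\,\eta^2e^{-11K}}{\log(1/\eta)}\ \le\ \mathcal E_K(\eta)\ \le\ C\eta^2e^{-cK}.
\]
The lower bound already holds in dimension two. For $\tau=2$ the upper bound is unchanged, and the lower bound holds with $\eta^3$ in place of $\eta^2$.
\end{theorem}

\begin{remark}
One mode attains $O(\eta^2)$ by repeating an explicit cycle: $2Q$ rounds of fedavg, followed by $\tau-1$ sweeps through the strata in the order $1,\dots,Q,Q,\dots,1$. For $\tau\ge3$, no fixed number of modes improves this exponent. For every sufficiently small $s>0$, the number of modes needed for error $\eta^{2+s}$ is $\Theta_s(\log(1/\eta))$.
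\end{remark}

\subsection{Arbitrary order with polylogarithmically many modes}

\begin{theorem}\label{thm:order}
Let $\tau\ge2$, let $p\ge2$ be an integer, and let $\eta$ be small.
\begin{enumerate}[label=(\alph*)]
\item There is a collision-free schedule with $K\le C\log^{2p}(1/\eta)$ modes, at most $C\eta^{-1}\log(1/\eta)$ updates per mode, and $\Err\le C\eta^p$.
\item Any family of collision-free schedules with $\Err=O(\eta^p)$ as $\eta\to0$ has $K=\Omega(\log^{p-1}(1/\eta))$.
\end{enumerate}
\end{theorem}

\begin{remark}
The variance reduction of \cite{fedensemble} can be kept. Given $K_0$, split mode $k$ into $\lceil K_0\pi_k\rceil$ equally weighted copies with independent initializations. This leaves at most $K+K_0$ modes, whose squared weights sum to at most $1/K_0$. The upper bounds still hold, because \eqref{eq:class} allows different initializations.
\end{remark}

Every order is attainable, but the drift cannot be made zero.

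\begin{proposition}\label{prop:floor}
For $\tau\ge2$ and $\eta_0\in(0,1]$, we have $\inf\{\mathcal E_K(\eta):K\ge1,\ \eta_0\le\eta\le1\}>0$.
\end{proposition}

High accuracy therefore requires a small stepsize. A larger ensemble permits a much larger stepsize than a single model does, and this outweighs the cost of the extra modes.

\begin{corollary}\label{cor:rounds}
Let $\tau\ge3$, and let the stepsize and the schedule be chosen to achieve $\Err\le\epsilon$, where $\epsilon\to0$. For each fixed $K$ this requires $\Omega_K(\epsilon^{-1/2})$ rounds. For each integer $p\ge2$ it can be done with $O(\log^{2p}(1/\epsilon))$ modes in $O(\epsilon^{-1/p}\log^{2p+1}(1/\epsilon))$ rounds, with one active client per round.
\end{corollary}

\section{An example: random permutations}

Partial cancellation already occurs in the original algorithm. In each age of $K$ rounds, a given mode is trained by every stratum once, in independent uniform rounds. Results returned in the same round are averaged equally. Let $J$ be the number of rounds of an age in which the mode is trained.

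\begin{proposition}\label{prop:random}
For small $\eta$, the expectation of a mode at the end of an age converges to
\[
w^\star+\frac{\eta\gamma_K}{2Q}\,\bar A^{-1}\sum_qA_qg_q+O(\eta^2),\qquad
\gamma_K=\tau-1-\frac{\tau\,\E[J(J-1)]}{(Q-1)\,\E J}.
\]
\end{proposition}

\paragraph{Effect of the number of modes}
At $K=1$ we recover the fedavg coefficient $\tau-1$ of \cite{mangold}. As $K\to\infty$ we get $\gamma_K\to-1$, the coefficient known for reshuffled SGD \cite{smith}. For $\tau\ge2$ the leading bias therefore reverses direction as the ensemble grows. With two strata, $\gamma_K=\tau/(2K-1)-1$, which vanishes for five modes and nine local steps. This concerns the expectation only, and a single run also fluctuates.

\section{Conclusion \& potential extensions}

Ensembling in FL can reduce bias as well as variance. With suitable routes, drift decays exponentially in the number of modes, and polylogarithmically many modes give any order. Our results are theoretical and concern quadratic losses with exact local gradients. The constructions use unequal weights $\pi_k$, and their constants grow quickly with $Q$ and $p$. We leave open whether equal weights suffice, the exact power of the logarithm in Theorem \ref{thm:order}, and the optimal order of a fixed ensemble when $\tau=2$, which lies between two and three.

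\appendix
\section{Proof of Theorems \ref{thm:size} and \ref{thm:order}}

Sec.~\ref{ap:lemmas} fixes notation and proves three lemmas. Secs.~\ref{ap:upper} and \ref{ap:lower} prove Theorem \ref{thm:size}. Secs.~\ref{ap:order} and \ref{ap:rank} prove Theorem \ref{thm:order}.

\subsection{Notation and lemmas}\label{ap:lemmas}

Represent a mode $w$ by the vector $(w-w^\star,1)$. Put $e=(0,1)$ and identify $v\in\mathbb R^d$ with $(v,0)$. Then $\Phi_q$ is the matrix $X_q$, where
\[
Y_q=-\eta\begin{pmatrix}A_q&g_q\\0&0\end{pmatrix},\qquad X_q=(1+Y_q)^\tau .
\]
Write $S=\sum_qY_q$ and $V=\sum_qY_q^2$. We have $\|Y_q\|\le2\eta$ and $Se=0$. For a word $\omega=q_1\cdots q_n$ let $X_\omega=X_{q_1}\cdots X_{q_n}$. The \emph{linear part} of a matrix is its upper left block. Every update has linear part of norm at most one.

We also regard the $Y_q$ as noncommuting variables. Given $r\ge3$, let $\Alg$ be the algebra of real polynomials in them modulo terms of degree above $r$, with any fixed norm. Let $\Ideal$ be the ideal of elements without constant term. An element of $\Alg$ is evaluated on matrices through its representative of degree at most $r$.

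The first lemma says that a mixture of words can match the exact gradient flow to any order, with room left for a large correction.

\begin{lemma}\label{lm:positive}
Let $\tau\ge2$. There are $M\in1+\Ideal$ and constants $c,C,n_0$, depending only on $Q,\tau,r$, with the following property. If $n\ge n_0$, $E\in\Ideal^3$ and $\|E\|\le cn^{3/2}$, then $\exp(n\tau S)+EM^n$ is a convex combination in $\Alg$ of at most $\dim\Alg$ elements $X_\omega$ with $|\omega|\le Cn$.
\end{lemma}

\begin{proof}
\emph{Second order.} Since $X_q-1\equiv\tau Y_q$ modulo $\Ideal^2$, the products of at most $i$ factors $X_q-1$ form a basis of $\Alg/\Ideal^{i+1}$ for $i\le r$. Hence the $X_\omega$ with $|\omega|\le i$ affinely span $1+\Ideal$ modulo $\Ideal^{i+1}$.

Let $N_1,\dots,N_Q$ be independent, equal to $0,1,2$ with probabilities $\frac1{2\tau},1-\frac1\tau,\frac1{2\tau}$. Let $\nu_0$ be the law of a uniformly shuffled word with $N_q$ copies of each $q$. In $\E_{\nu_0}X_\omega$, the coefficient of $Y_q$ is $\tau$. That of $Y_qY_{q'}$ with $q\ne q'$ is $\tau^2/2$, and that of $Y_q^2$ is $\E\binom{\tau N_q}2=\tau^2/2$. So $\E_{\nu_0}X_\omega\equiv\exp(\tau S)$ modulo $\Ideal^3$.

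Let $U$ be the uniform law on words of length at most $r$. Choose a signed measure $U'$ of mass one on words of length at most two, with the same mean of $X_\omega$ modulo $\Ideal^3$. All these short words have positive mass under $\nu_0$. So for small $\varepsilon>0$, $\nu=\nu_0+\varepsilon(U-U')$ is a probability law that charges every word of length at most $r$. Its mean $M=\E_\nu X_\omega$ satisfies
\[
\exp(\tau S)=(1+E_0)M\quad\text{for some }E_0\in\Ideal^3 .
\]

\emph{Duality.} Draw $\omega_1,\dots,\omega_n$ independently from $\nu$. Let $\varphi$ be any linear functional on $\Alg$ such that $F=\varphi(X_{\omega_1}\cdots X_{\omega_n})$ is always nonnegative. By separation and Carath\'eodory's theorem in the affine space $1+\Ideal$, it suffices to show that $\varphi(\exp(n\tau S)+EM^n)\ge0$.

Put $\xi_t=X_{\omega_t}M^{-1}-1$. These variables are independent and centered, and their values span $\Ideal$. Write $a^{(t)}=M^{t-1}aM^{1-t}$ and $\psi(a)=\varphi(aM^n)$. Then
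\[
F=\psi(1)+\sum_{j=1}^r\ \sum_{t_1<\dots<t_j}\psi\big(\xi_{t_1}^{(t_1)}\cdots\xi_{t_j}^{(t_j)}\big).
\]
The summands are orthogonal and $\E F=\psi(1)$. Fix $a_1,\dots,a_j\in\Ideal$ and set $f(t)=\psi(a_1^{(t_1)}\cdots a_j^{(t_j)})$. Each $a_i$ is a linear combination of values of $\xi_1$, so orthogonality gives
\[
\sum_{t_1<\dots<t_j}f(t)^2\le C\|F\|_2^2 .
\]
Since $M^t=\exp(t\log M)$ and $\log M\in\Ideal$, the function $f$ is a polynomial of degree at most $r$. On polynomials $g$ of that degree, the quadratic forms $n^{-j}\sum_{t_1<\dots<t_j}g(t/n)^2$ converge to the integral of $g^2$ over a simplex, which is positive definite. By equivalence of norms, for large $n$,
\begin{equation}\label{eq:diag}
\big|\psi(a_1^{(t_1)}\cdots a_j^{(t_j)})\big|\le Cn^{-j/2}\|F\|_2\qquad\text{for all }t\in\{1,\dots,n\}^j .
\end{equation}
In particular, this holds when some of the $t_i$ coincide.

\emph{Conclusion.} Every monomial in $\Ideal^3$ is a product of three elements of $\Ideal$, and $a\mapsto a^{(t)}$ is multiplicative. So \eqref{eq:diag} gives
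\[
|\psi(E)|\le C\|E\|n^{-3/2}\|F\|_2,\qquad
\big|\psi(E_0^{(t_1)}\cdots E_0^{(t_i)})\big|\le Cn^{-3i/2}\|F\|_2 .
\]
Expand $\exp(n\tau S)=(1+E_0^{(1)})\cdots(1+E_0^{(n)})M^n$. There are at most $n^i$ terms with $i$ factors $E_0$, and they vanish for $i>r/3$. Thus
\[
\varphi(\exp(n\tau S)+EM^n)\ge\E F-C\big(n^{-1/2}+\|E\|n^{-3/2}\big)\|F\|_2 .
\]
We use the following consequence of hypercontractivity \cite[Chapter 10]{odonnell}. If $F$ is a sum of functions that each depend on at most $r$ of $n$ independent variables with finitely supported law $\nu$, then $\|F\|_2\le C(\nu,r)\|F\|_1$. Here $\|F\|_1=\E F$. The right side above is therefore nonnegative when $n_0$ is large and $c$ is small.
\end{proof}

For the lower bounds, repeat each entry of the lineage $\tau$ times. This gives the sequence $i_l=q_{\lfloor l/\tau\rfloor}$, $0\le l<\tau n_k$, of strata used in single gradient steps. Call $x$ \emph{admissible} if $(1-x)/\eta\in[\frac14,\frac34]$. For admissible $x_1,\dots,x_j$ and functions $\phi_s:\{1,\dots,Q\}\to[-1,1]$, define the \emph{pattern count}
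\[
N(\phi;x)=\eta^j\sum_{0\le l_1<\dots<l_j}\ \prod_{s=1}^j\phi_s(i_{l_s})\,x_s^{\,l_s-l_{s-1}-1},\qquad l_0=-1 .
\]
Let $\E_0$ denote expectation when $(i_l)$ is instead an infinite independent uniform sequence. Then $\E_0N=\prod_s\eta\bar\phi_s/(1-x_s)$, where a bar denotes the average over strata.

\begin{lemma}\label{lm:pattern}
If a schedule has $\Err\le\delta$, where $0<\delta\le\frac12$, then
\[
|\E N-\E_0N|\le C_j\,\delta\log^{j-1}(1/\delta).
\]
\end{lemma}

\begin{proof}
In $\mathbb R^j$, with standard basis $e_1,\dots,e_j$, start all modes at zero and take
\[
A_q=\mathrm{diag}\Big(\frac{1-x_s}\eta\Big)-\varepsilon\sum_{s<j}\phi_s(q)\big(e_se_{s+1}^\top+e_{s+1}e_s^\top\big),\qquad b_q=\phi_j(q)e_j .
\]
By \eqref{eq:lineage},
\[
\bar w=\eta\,\E\sum_l(I-\eta A_{i_0})\cdots(I-\eta A_{i_{l-1}})b_{i_l},\qquad w^\star=\bar A^{-1}\bar b .
\]
Let $F(\varepsilon)=e_1^\top(\bar w-w^\star)$. The only way to pass from coordinate $1$ to coordinate $j$ in $j-1$ moves is $1,2,\dots,j$. So the coefficient of $\varepsilon^{j-1}$ in $F$ is $\E N-\E_0N$.

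For complex $|\varepsilon|\le\frac1{16}$ we have $\|I-\eta A_q\|\le1-\eta/8$. Hence $F$ is analytic there and $|F|\le16$. For real $\varepsilon$ in this range, $\frac18I\preceq A_q\preceq\frac78I$, and the problem with $b_q/8$ in place of $b_q$ satisfies \eqref{eq:class}. Hence $|F(\varepsilon)|\le8\delta$. It follows that the Taylor polynomial of $F$ of degree $D=j+\lceil\log_2(1/\delta)\rceil$ is bounded by $24\delta$ on $[-\frac1{32},\frac1{32}]$. Bernstein's inequality, applied $j-1$ times on nested intervals, bounds its coefficient of $\varepsilon^{j-1}$ by $C_jD^{j-1}\delta$.
\end{proof}

\begin{lemma}\label{lm:cauchy}
For $m\ge1$ let $a_i=\frac3{10}+\frac i{20m}$, $0\le i\le m$. The matrix $\Gamma=[1/(a_i+a_j)]_{i,j}$ satisfies $\Gamma\succeq e^{-10m}I$.
\end{lemma}

\begin{proof}
As the Gram matrix of the functions $e^{-a_it}$ on $(0,\infty)$, $\Gamma$ is positive definite. We have $\prod_{j\ne i}|a_i-a_j|=i!\,(m-i)!/(20m)^m\ge(40e)^{-m}$. Cauchy's determinant formula gives
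\[
(\Gamma^{-1})_{ii}=2a_i\prod_{j\ne i}\Big(\frac{a_i+a_j}{a_i-a_j}\Big)^2\le(28e)^{2m}.
\]
So $\operatorname{tr}\Gamma^{-1}\le(m+1)(28e)^{2m}\le e^{10m}$.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:size}}\label{ap:upper}

\paragraph{One mode}
Up to terms of degree at least three, a fedavg round and a sweep $1,\dots,Q,Q,\dots,1$ are respectively
\[
1+\frac\tau QS+\frac{\tau(\tau-1)}{2Q}V\qquad\text{and}\qquad1+2\tau S+2\tau^2S^2-\tau V .
\]
In a cycle $B$ of $2Q$ fedavg rounds and $\tau-1$ sweeps, the terms in $V$ cancel:
\[
B=1+2\tau^2S+\text{const}\cdot S^2+E+(\text{degree at least }4),
\]
with $E$ homogeneous of degree three. Put $\kappa=2\tau^2Q$ and $h=Ee=O(\eta^3)$. Then $Be=e+h+O(\eta^4)$. The linear part of $B$ is $L=I-\kappa\eta\bar A+O(\eta^2)$, and $\|L\|\le1-c\eta$. So the fixed point of $B$ is
\[
e+v+O(\eta^3),\qquad v=(\kappa\eta\bar A)^{-1}h=O(\eta^2).
\]
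After a burn-in of $C\eta^{-1}\log(1/\eta)$ cycles, every mode equals $e+v+O(\eta^3)$. This proves the bound when $K$ is below any fixed constant.

\paragraph{Cancelling the remaining drift}
The function $-1/\log s$ is analytic in the disc $|s-\frac12|<\frac12$, which contains $[\exp(-1),\exp(-\mu)]$. Write its Taylor polynomial of degree $m$ at $\frac12$ as $\sum_{i=0}^mc_is^i$. The Taylor coefficients are $O(3^i)$, so
\begin{equation}\label{eq:expsum}
\Big\|\bar A^{-1}-\sum_ic_i\exp(-i\bar A)\Big\|\le C\exp(-cm),\qquad\Lambda:=\sum_i|c_i|\le C5^m .
\end{equation}
Take $r=11$, $m=\lfloor K/\dim\Alg\rfloor-1\ge0$ and $n=\lceil\eta^{-3/4}\rceil$. The bound on $K$ gives $5^m\le\eta^{-1/10}$, so $\Lambda/\eta=o(n^{3/2})$. Lemma \ref{lm:positive} provides laws $\nu_\pm$, each on at most $\dim\Alg$ words of length $O(n)$, with
\[
\E_{\nu_\pm}X_\omega=\exp(n\tau S)\mp\frac\Lambda{\kappa\eta}EM^n\quad\text{in }\Alg .
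\]
Evaluate this on matrices. The discarded terms of each $X_\omega$ have norm $O((\eta n)^{12})=O(\eta^3)$. The truncation of $\exp(n\tau S)$ fixes $e$. The truncation of $EM^n$ is $E(I+O(\eta^{1/4}))$, and $X_\omega v=v+O(\eta^{9/4})$. Therefore
\[
\E_{\nu_\pm}X_\omega(e+v)=e+v\mp\frac\Lambda{\kappa\eta}h+O\big((1+\Lambda)\eta^{9/4}\big).
\]

For each $i$ with $c_i\ne0$ and each word $\omega$ in the support of $\nu_{\operatorname{sign}c_i}$, create a mode of weight $|c_i|\,\nu_{\operatorname{sign}c_i}(\omega)/\Lambda$. It runs the burn-in, then $X_\omega$, then $t_i=\lfloor i/(\kappa\eta)\rfloor$ further cycles. This uses at most $K$ modes and does not depend on the problem. Since $e+v$ is within $O(\eta^3)$ of the fixed point of $B$,
\[
\bar w-w^\star=\Big(\bar A^{-1}-\sum_ic_iL^{t_i}\Big)\frac h{\kappa\eta}+O\big((1+\Lambda)\eta^{9/4}\big).
\]
Telescoping gives $\|L^{t_i}-\exp(-i\bar A)\|\le C(m+1)\eta$. Both $\Lambda(m+1)\eta$ and $(1+\Lambda)\eta^{1/4}$ are $O(\eta^{1/10})=O(5^{-m})$. By \eqref{eq:expsum}, $\Err\le C\eta^2\exp(-cm)$, which is the claimed bound. \qed

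\subsection{The lower bound in Theorem \ref{thm:size}}\label{ap:lower}

Suppose $\Err\le\delta$ with $0<\delta\le\frac12$, and put $\Delta=\delta\log(1/\delta)$. Let $u(1)=1$, $u(2)=-1$ and $u(q)=0$ otherwise. Its mean is zero and its mean square is $\sigma^2=2/Q$. Write $u_t=u(q_t)$, with $u_t=0$ for $t\ge n_k$, and let $m_k(t)=\E[u_t\mid k]$.

\paragraph{What accuracy forces}
Define
\[
G(x,y)=\sum_k\pi_k\sum_{t<t'}m_k(t)m_k(t')\,x^{\tau t}y^{\tau(t'-t-1)} .
\]
Split the pairs in $N(u,u;x,y)$ according to whether they lie in the same update. Independence given $k$ yields
\[
\eta^{-2}\,\E N(u,u;x,y)=s_1\sum_tx^{\tau t}\,\E u_t^2+s_2\,G(x,y),
\]
where
\[
s_1=\sum_{0\le l<l'<\tau}x^ly^{l'-l-1},\qquad s_2=\sum_{0\le l,l'<\tau}x^ly^{\tau-1-l+l'} .
\]
By Lemma \ref{lm:pattern} the left side is $O(\Delta/\eta^2)$. The same lemma for $N(u^2;x)$ gives $\sum_tx^{\tau t}\E u_t^2=\sigma^2/(1-x^\tau)+O(\delta/\eta)$. With $\vartheta=s_1/s_2$ we obtain, for admissible $x,y$,
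\begin{equation}\label{eq:forced}
G(x,y)=-\frac{\sigma^2\vartheta(x,y)}{1-x^\tau}+O(\Delta/\eta^2).
\end{equation}

\paragraph{What $K$ modes allow}
Take the nodes of Lemma \ref{lm:cauchy} with $m=K$, and set $x_i=e^{-\eta a_i}$. Choose a unit vector $z\in\mathbb R^{K+1}$ such that each of the $K$ sequences
\[
v_k(t)=m_k(t)\sum_iz_ix_i^{\tau t}
\]
sums to zero. Put $y_0=e^{-\eta/3}$ and $\rho=y_0^\tau$. The Toeplitz matrix $[\rho^{|t-t'|}]$ has the Poisson kernel as its symbol, so it dominates $\frac{1-\rho}{1+\rho}I$. Rearranging this inequality gives
\[
(1+\rho)\sum_{t<t'}v_k(t)v_k(t')\rho^{t'-t-1}\ \ge\ -\sum_tv_k(t)^2\ =\ 2\sum_{t<t'}v_k(t)v_k(t').
\]
Averaging over $k$, we get
\[
\sum_{i,j}z_iz_jx_j^\tau\big[(1+\rho)G(x_ix_j,x_jy_0)-2G(x_ix_j,x_j)\big]\ge0 .
\]
All arguments are admissible for small $\eta$, and $\sum_{i,j}|z_iz_j|\le K+1$. So \eqref{eq:forced} implies
\begin{equation}\label{eq:key}
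\sum_{i,j}\frac{z_iz_jH_{ij}}{1-(x_ix_j)^\tau}\le\frac{C(K+1)\Delta}{\eta^2},
\end{equation}
where $H_{ij}=x_j^\tau\big[(1+\rho)\vartheta(x_ix_j,x_jy_0)-2\vartheta(x_ix_j,x_j)\big]$.

\paragraph{Comparing the two}
We have $\vartheta(1,1)=\frac{\tau-1}{2\tau}$. The mean exponent of $y$ is $\frac{\tau-2}3$ in $s_1$ and $\tau-1$ in $s_2$. Hence $\partial_y\log\vartheta(1,1)=-\frac{2\tau-1}3$, and
\[
H_{ij}=\frac{\tau-1}{2\tau}\cdot\frac\eta3\Big(\frac{2(2\tau-1)}3-\tau\Big)+O(\eta^2)
=\frac{(\tau-1)(\tau-2)}{18\tau}\,\eta+O(\eta^2).
\]
For $\tau=2$ we need the next term. Here $\vartheta=1/((x+y)(1+y))$. With $\alpha_i=\eta a_i/2$ and $\beta=\eta/6$,
\begin{align*}
H_{ij}&=\frac{e^{\alpha_i-\alpha_j}}2\Big[\frac{\cosh2\beta}{\cosh(\alpha_i-\beta)\cosh(\alpha_j+\beta)}-\frac1{\cosh\alpha_i\cosh\alpha_j}\Big]\\
&=\tfrac12\beta^2+\tfrac12\beta(\alpha_i-\alpha_j)+O(\eta^3).
\end{align*}
The antisymmetric term drops out of \eqref{eq:key}.

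Let $s=2$ if $\tau\ge3$, and $s=3$ if $\tau=2$. Since $1-(x_ix_j)^\tau=\tau\eta(a_i+a_j)(1+O(\eta))$, the left side of \eqref{eq:key} equals
\[
\eta^{s-2}\big(c\,z^\top\Gamma z+O((K+1)\eta)\big).
\]
Lemma \ref{lm:cauchy} gives $\Delta\ge c\eta^s(e^{-11K}-C\eta)$. As $e^{-11K}\ge\sqrt\eta$, we conclude that
\[
\delta\log(1/\delta)\ge c\eta^se^{-11K}\ge c\eta^{s+1/2}.
\]
This forces $\log(1/\delta)\le C\log(1/\eta)$, and the bound follows. \qed

\subsection{Proof of Theorem \ref{thm:order}(a)}\label{ap:order}

\paragraph{A large ensemble}
Apply Lemma \ref{lm:positive} with $r=p+1$, $n=n_0$ and $E=0$. Under the resulting law every letter occurs with positive probability, since each $Y_q$ has a positive coefficient in the mean. Concatenate $Q$ independent words from this law, and call the result a \emph{block}. Its law $\nu$ has a finite support $\mathcal B$ that does not depend on $\eta$.

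With positive probability a block is \emph{complete}, meaning that it contains every letter. A block with letter counts $N_q$ has linear part $I-\eta\tau\sum_qN_qA_q+O(\eta^2)$. For a complete block this has norm at most $1-c\eta$. Let $\bar X=\E_\nu X_\omega$, as a matrix. Its linear part has norm at most $1-c'\eta$. Up to degree $r$ it agrees with $\exp(Qn_0\tau S)$, so $\bar Xe=e+O(\eta^{p+1})$. Hence, uniformly in $t\ge0$,
\begin{equation}\label{eq:mean}
\bar X^te=e+O(\eta^p),\qquad\|\bar X^t\|\le C .
\end{equation}

Now let $\omega=\omega_1\cdots\omega_n$ consist of $n=\lceil C\eta^{-1}\log(1/\eta)\rceil$ independent blocks. The linear part of $X_\omega$ has norm at most
\[
R_0(\omega)=(1-c\eta)^{\#\{t:\ \omega_t\text{ is complete}\}},
\]
and $\E R_0\le(1-c'\eta)^n\le\eta^p$. So the ensemble of all outcomes has error $O(\eta^p)$. We must thin it in a way that works for all problems at once.

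\paragraph{Reduction to few features}
For $a\in\mathcal B$ put $Z_a=X_a-I=O(\eta)$ and $\theta_t(a)=\mathbf 1[\omega_t=a]-\nu(a)$. Then $X_{\omega_t}=\bar X+\sum_a\theta_t(a)Z_a$, so
\begin{equation}\label{eq:chaos}
X_\omega=\bar X^n+\sum_{j=1}^n\ \sum_{a\in\mathcal B^j}\ \sum_{t_1<\dots<t_j}\Theta_a(t)\,W_a(t).
\end{equation}
Here $\Theta_a(t)=\prod_s\theta_{t_s}(a_s)$ and
\[
W_a(t)=\bar X^{t_1-1}Z_{a_1}\bar X^{t_2-t_1-1}\cdots Z_{a_j}\bar X^{n-t_j},\qquad\|W_a(t)\|\le(C\eta)^j .
\]
Expand each power as $\bar X^s=\sum_i\binom si(\bar X-I)^i$, and keep the terms with at most $D$ factors $\bar X-I$ in total. The result $\widetilde W_a(t)$ is a matrix polynomial in $t$ of degree at most $D$. By Vandermonde's identity,
\[
\|W_a(t)-\widetilde W_a(t)\|\le(C\eta)^j\sum_{i>D}\binom ni(C\eta)^i\le(C\eta)^j\,2^{-D}\exp(2C\eta n).
\]
Replacing $W$ by $\widetilde W$ therefore changes \eqref{eq:chaos} by at most $2^{-D}\exp(C\eta n)$, for every $\omega$. Choose $D=\lceil C'\log(1/\eta)\rceil$ with $C'$ large. Then this change is at most $\eta^p$, and $\|\widetilde W_a(t)\|\le(C\eta)^j$.

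In $\ell^2(\{1\le t_1<\dots<t_j\le n\})$, let $\Pi_j$ be the orthogonal projection onto polynomials of degree at most $D$. Its rank is at most $(D+1)^j$. For fixed $a$, the variables $\Theta_a(t)$ are centered and orthogonal, with variance at most one. Hence $\E\|\Pi_j\Theta_a\|_2\le(D+1)^{j/2}$. Moreover,
\begin{equation}\label{eq:project}
\sum_t\Theta_a(t)\widetilde W_a(t)=\sum_t(\Pi_j\Theta_a)(t)\widetilde W_a(t).
\end{equation}
By Cauchy--Schwarz, the terms with $j>2p$ have total norm at most
\[
R_1(\omega)=\sum_{j>2p}\ \sum_{a\in\mathcal B^j}(C\eta\sqrt n)^j\,\|\Pi_j\Theta_a\|_2 .
\]
This function does not depend on the problem, and
\[
\E R_1\le\sum_{j>2p}\big(C\sqrt\eta\log(1/\eta)\big)^j=O(\eta^p).
\]

\paragraph{Thinning}
Collect $R_0$, $R_1$ and all $\Pi_j\Theta_a$ with $1\le j\le2p$ into one random vector. It lies in a space of dimension $O(D^{2p})$ and does not depend on the problem. By Carath\'eodory's theorem, its mean is a convex combination of its values at $K=O(D^{2p})$ outcomes $\omega^1,\dots,\omega^K$. Use these words as the modes and the coefficients as the weights $\pi_k$.

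The terms \eqref{eq:project} with $j\le2p$ then average to zero exactly. The others contribute at most $\sum_k\pi_kR_1(\omega^k)=\E R_1$. So $\sum_k\pi_kX_{\omega^k}e=e+O(\eta^p)$ by \eqref{eq:mean}. The initial errors $w_k(0)-w^\star$ add at most $\sum_k\pi_kR_0(\omega^k)\le\eta^p$. \qed

\subsection{Proof of Theorem \ref{thm:order}(b)}\label{ap:rank}

Let $j=p-1$ and $m=\lfloor\log(1/\eta)/(20j)\rfloor$. Take the nodes of Lemma \ref{lm:cauchy}, put $x_i=e^{-\eta a_i}$, and let $u,\sigma^2$ be as in Sec.~\ref{ap:lower}. For $\alpha\in\{0,\dots,m\}^j$ set
\[
N_\alpha=N(u,\dots,u;x_{\alpha_1},\dots,x_{\alpha_j}).
\]
In a collision-free schedule the lineage is determined by $k$. So the matrix $[\E N_\alpha N_\beta]_{\alpha,\beta}$ has rank at most $K$.

Expand $N_\alpha N_\beta$ and group the terms by how the two increasing tuples of indices interleave, allowing ties. A group with $i$ ties is a sum over $2j-i$ increasing indices. Each of these indices carries $u$ or $u^2$, and possibly one fixed discount factor from the other tuple. Each position in a gap before one of them carries one number $x_{i'}$ or a product of two, which is admissible for small $\eta$. The group is therefore a pattern count of length $2j-i$, multiplied by $\eta^i$ and by a constant in $(0,1]$. Lemma \ref{lm:pattern} gives
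\[
\E N_\alpha N_\beta=\E_0N_\alpha N_\beta+O\big(\eta^p\log^{2j}(1/\eta)\big).
\]
Under $\E_0$ only identical tuples contribute, so
\[
\E_0N_\alpha N_\beta=\prod_{s=1}^j\frac{\sigma^2\eta^2}{1-x_{\alpha_s}x_{\beta_s}} .
\]
Thus $(\sigma^2\eta)^{-j}[\E N_\alpha N_\beta]$ differs from $\Gamma^{\otimes j}$ by $O(\eta\log^{2j}(1/\eta))$ in each entry, and by $O(\eta\log^{3j}(1/\eta))$ in operator norm. Since $\Gamma^{\otimes j}\succeq e^{-10mj}I\succeq\sqrt\eta\,I$, the matrix is nonsingular for small $\eta$. Hence $K\ge(m+1)^{p-1}$. \qed

\section{Proof of the remaining statements}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
Suppose a sequence of schedules has $\Err\to0$, with stepsizes $\eta_n\to\eta\in[\eta_0,1]$. In dimension one, start all modes at zero. Take $\ell_1=\frac a2(w-1)^2$ with $a\in[\frac14,\frac34]$, and $\ell_q=\frac14w^2$ for $q>1$. Put $x=1-\eta_na$. By \eqref{eq:lineage} the output is $F_n(x^\tau)$, where $F_n(z)=(1-z)\sum_i\beta_{n,i}z^i$ and the coefficients $\beta_{n,i}\in[0,1]$ do not depend on $a$.

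By Montel's theorem, a subsequence of $F_n$ converges to an analytic function $F$ on the unit disc. Since the errors tend to zero,
\[
F(x^\tau)=\frac{1-x}{1-x+\eta(Q-1)/2}
\]
for $x\in(1-\frac34\eta,1-\frac14\eta)$, and hence on the whole disc. At $x=0$ the left side has derivative zero and the right side does not. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rounds}]
Fix $K$. By Proposition \ref{prop:floor}, $\eta\to0$ as $\epsilon\to0$. Theorem \ref{thm:size} then gives $\eta^2/\log(1/\eta)\le C_K\epsilon$, so $\eta\le C_K\sqrt{\epsilon\log(1/\epsilon)}$. On the problem $\ell_q=\frac12w^2$, $w_k(0)=1$, the error after $R$ rounds is at least $(1-\eta)^{\tau R}$. Hence $R\ge c\log(1/\epsilon)/\eta\ge c_K\epsilon^{-1/2}$. For the upper bound, apply Theorem \ref{thm:order}(a) with $\eta=(\epsilon/C)^{1/p}$ and train the modes one after another.
\end{proof}

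\begin{proof}[Proof of Proposition \ref{prop:random}]
Expand the operator of one age up to degree two. The coefficients of the $Y_q$ sum to $\tau J$, and those of the $Y_q^2$ sum to $\binom\tau2J$. Each stratum is used once, so pairs of different rounds produce only monomials $Y_qY_{q'}$ with $q\ne q'$. Their coefficients sum to $\tau^2J(J-1)/2$. By symmetry among strata, the expected operator is
\[
1+\frac{\tau\E J}QS+\binom\tau2\frac{\E J}QV+\frac{\tau^2\,\E[J(J-1)]}{2Q(Q-1)}(S^2-V)+O(\eta^3).
\]
Its linear part is $I-\eta\tau(\E J)\bar A+O(\eta^2)$. Since $Se=0$ and $Ve=\eta^2\sum_qA_qg_q$, it sends $e$ to
\[
e+\frac{\eta^2\tau(\E J)\gamma_K}{2Q}\sum_qA_qg_q+O(\eta^3).
\]
Ages are independent, so the expected mode converges to the fixed point of this contraction. That fixed point is the stated one.
\end{proof}

\end{document}
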